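# THE CRITICAL DIMENSION OF THE ENHANCED UPPER CONFIDENCE BOUND PROCEDURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The enhanced upper confidence bound (EUCB) procedure adds one estimated standard error to the index of the explore-first greedy (EFG) procedure. We ask how this bonus affects the expected opportunity cost (EOC) when many alternatives are nearly optimal. We consider $k$ randomly drawn normal alternatives, a fixed first-stage sample size, and a budget $ck$. For random designs on a smooth $d$-dimensional surface with a unique nondegenerate interior maximum, EUCB has a critical dimension $4-2\nu\approx3.22$, where $\nu\approx0.388$ is a root of a parabolic cylinder function. For $d\le3$, its EOC stays bounded away from zero for every $c$, although that of EFG vanishes in dimension three for large $c$. For $d\ge4$ and $c$ above a sharp threshold, the opportunity cost of EUCB has an explicit limit law on the scale $k^{-2/(d+2\nu)}$, against $k^{-2/(d+2)}$ for EFG. With at least $(d+3)/2$ first-stage observations, we also obtain the asymptotic equivalent of the EOC of EUCB.

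## 1 INTRODUCTION

Ranking and selection (R&S) uses simulation to choose, among finitely many alternatives, one with a large mean. Fixed-budget procedures are usually judged by the probability of correct selection (PCS) or by the expected opportunity cost (EOC); see Chen et al. (2000) and Chick and Inoue (2001). When the number $k$ of alternatives is large, the main question is what a budget proportional to $k$ can achieve (Hong et al. 2022).

Li et al. (2025a) showed that such a budget keeps the PCS of the explore-first greedy (EFG) procedure away from zero. Huang et al. (2025) obtained the same property for their enhanced upper confidence bound (EUCB) procedure, whose index is the sample mean plus one estimated standard error. In their experiments EUCB usually outperforms EFG, and they leave the analysis of its EOC open. Both theorems assume that the best mean exceeds all others by a fixed amount. This fails in a motivating example of Huang et al., the discretization of hyperparameters, where additional alternatives crowd around the optimum.

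Less is known without a fixed gap. Li et al. (2025a) treat a bounded number of good alternatives. They also observe numerically that the probability of good selection need not approach one when this number is proportional to $k$. Li et al. (2025b) allow polynomially shrinking gaps, using an upper bound that stays above the true mean forever with positive probability. By the law of the iterated logarithm, no fixed multiple of the standard error has this property. For randomly drawn alternatives, Bayati et al. (2020) bound the cumulative regret of greedy sampling, and Carpentier and Valko (2015) determine the minimax opportunity cost up to logarithms. None of these results tells us what the EUCB bonus does. We therefore ask: **as the design space is filled in, when does one standard error help, and when does it hurt?**

The bonus has two effects, governed by the same exponent $\nu$. The probability that an index never falls more than $x$ below its own mean rises from order $x$ to order $x^{\nu}$. The expected cost of discarding an alternative with gap $x$ rises from order $x^{-1}$ to order $x^{\nu-2}$. From these estimates we derive a necessary and sufficient condition for the EOC to vanish at some linear budget, the threshold budget, and the limit law of the opportunity cost above it. Below the threshold, no change in the final selection rule can restore a polynomial rate. The results cover every fixed nonnegative multiple of the standard error.

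We use the boundary-crossing viewpoint of Li et al. (2025a). The exponent $\nu$ comes from the theory of square-root boundaries (Breiman 1967; Uchiyama 1980; Greenwood and Perkins 1983). Denisov et al. (2025) give exact tail asymptotics for centered random walks above a deterministic boundary of this kind. Here the boundary is estimated from the walk itself, and we also need local estimates that are uniform in a small drift.

Section 2 formulates the problem, and Section 3 states the results. Section 4 applies them to specific configurations, and Section 5 concludes. Proofs are in the appendix.

## 2 PROBLEM STATEMENT

Alternative $i\in\{1,\dots,k\}$ has mean $\mu_i=\mu^*-\Delta_i$ and standard deviation $\sigma_i$. The pairs $(\Delta_i,\sigma_i)$ are independent copies of a pair $(\Delta,\sigma)$. Given these pairs, the observations $X_{i,j}$ are independent and $N(\mu_i,\sigma_i^2)$ distributed. Let $\bar X_i(n)$ and $S_i^2(n)$ be the sample mean and sample variance of the first $n$ observations. For a constant $a\ge0$, define

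$$U_i(n)=\bar X_i(n)+a\,S_i(n)/\sqrt n .$$

EUCB is Algorithm 1 with $a=1$, and EFG is Algorithm 1 with $a=0$.

> **Algorithm 1** (Huang et al. 2025, with a general coefficient $a$)
>
> **Require:** a first-stage size $n_0\ge2$ and a budget $N=\lfloor ck\rfloor$, where $c>n_0$.
>
> **Stage 1.** Observe every alternative $n_0$ times and set $n_i=n_0$.
>
> **Stage 2.** While $\sum_i n_i<N$, observe once the alternative with the largest $U_i(n_i)$ and update its count.
>
> **Select** $\hat i=\arg\max_i\bar X_i(n_i)$.

The constants $a$, $n_0$ and $c$ stay fixed as $k\to\infty$. In particular, the choice $n_0=0.8c$ of Huang et al. is covered. Put

$$\mathrm{OC}=\max_i\mu_i-\mu_{\hat i},\qquad \mathrm{EOC}=\mathbb E[\mathrm{OC}],$$

where the expectation is over both the alternatives and the observations.

**Definition 1** A procedure has **vanishing EOC at a linear budget** if $\mathrm{EOC}\to0$ as $k\to\infty$ for some $c$.

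## 3 ANALYSIS OF THE OPPORTUNITY COST

We describe the crowding near the optimum by an exponent $\beta$, as in Carpentier and Valko (2015).

**Assumption 1.** *There are positive constants $\bar\Delta,\underline\sigma,\bar\sigma,\sigma_0,\lambda,\beta,C$ such that $0\le\Delta\le\bar\Delta$, $\underline\sigma\le\sigma\le\bar\sigma$ and $|\sigma-\sigma_0|\le C\sqrt\Delta$. In a neighborhood of zero, $\Delta$ has a density $g$, and $g(x)\sim\lambda x^{\beta-1}$ as $x\downarrow0$.*

Let $\nu=\nu(a)$ be the smallest positive root of $p\mapsto D_p(-a)$, where $D_p$ is the parabolic cylinder function. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Then $\nu$ is the lowest Dirichlet eigenvalue of $-f''+yf'$ on $L^2((-a,\infty),\varphi)$. It is continuous and strictly decreasing in $a$, with $\nu(0)=1$. The Rayleigh quotient of $f(y)=y+a$ gives

$$0<\nu(a)\le\frac{\Phi(a)}{(1+a^2)\Phi(a)+a\varphi(a)}<\frac1{1+a^2}\qquad(a>0).\tag{1}$$

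Thus $\nu(1)<1/2$. Numerically, $\nu(1)\approx0.388$.

Let $Z_1,Z_2,\dots$ be independent standard normal variables, with partial sums $W_n$ and sample standard deviations $s_n$. Define

$$V_n=\frac{W_n}n+\frac{a s_n}{\sqrt n},\qquad \tau(x)=\inf\{n\ge n_0:V_n<x\},\qquad\tau=\tau(0).$$

So $\tau$ is the first time Student's statistic falls below $-a$. We call a sequence indexed by $m$ *negligible* if it is $O(m^{-p})$ for every $p$. The symbols $C$ and $c_1$ denote positive constants that may change between occurrences.

**Lemma 1.** *There is a constant $\kappa=\kappa(a,n_0)\in(0,\infty)$ such that*

$$\Pr\{\tau>m\}\sim\kappa m^{-\nu/2},\qquad \Pr\{\tau=m\}\le C(\log m)^2m^{-1-\nu/2}.$$

A change of measure turns Lemma 1 into estimates for the two effects of the bonus. Let $\psi(x)=\Pr\{\inf_{n\ge n_0}V_n\ge-x\}$ and $h(x)=\mathbb E[\tau(x)]$.

**Lemma 2.** *There are constants $K,K'\in(0,\infty)$ such that, as $x\downarrow0$,*

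$$\psi(x)\sim Kx^{\nu},\qquad h(x)\sim K'x^{\nu-2}.\tag{2}$$

*For $a>0$, we have $K=\kappa\int_0^\infty(a+y)y^{-\nu}e^{-ay-y^2/2}dy$. Moreover, the following hold for every $a\ge0$.*

(a) *For a negligible sequence $e_m$ and all real $x$,*
$$\Pr\{\tau(x)=m\}\le C(\log m)^2m^{-1-\nu/2}e^{-mx^2/4}+e_m.$$

(b) *For fixed $A>0$ and large $m$, $\Pr\{\tau(Am^{-1/2})>m\}\ge c_1m^{-\nu/2}$.*

(c) *The function $h$ is locally Lipschitz on $(0,\infty)$, and $|h'(x)|\le C\{1+x^{\nu-3}\log^3(2+1/x)\}$ almost everywhere.*

The next lemma is an exact form of the boundary-crossing argument of Li et al. (2025a). Set $\tau_i(\theta)=\inf\{n\ge n_0:U_i(n)<\theta\}$ and $M_i(n)=\min_{n_0\le m\le n}U_i(m)$.

**Lemma 3.** *Almost surely, for $n\ge n_0$, the last observation of Algorithm 1 is the $(n+1)$th observation of alternative $i$ if and only if*

$$n+1+\sum_{j\ne i}\tau_j(M_i(n))=N.$$

*In that case, the final count of each $j\neq i$ is $n_j=\tau_j(M_i(n))$.*

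Now define

$$\gamma=\beta+\nu,\qquad c^*=\mathbb E[h(\Delta/\sigma)].$$

The constant $c^*$ is the average cost of driving an index below $\mu^*$. By (2),

$$c^*<\infty\quad\Longleftrightarrow\quad\gamma>2.\tag{3}$$

**Theorem 1** *Suppose that Assumption 1 holds and $n_0<c<c^*$.*

(a) *For every $\delta>0$ with $\Pr\{\Delta>\delta\}>0$, we have $\liminf_k\Pr\{\mathrm{OC}>\delta\}>0$. In particular, $\liminf_k\mathrm{EOC}>0$.*

(b) *If the final selection is replaced by any rule based on the collected observations, then $\liminf_k(\log k)^2\,\mathrm{EOC}>0$.*

**Theorem 2** *Suppose that Assumption 1 holds and $c>c^*$. Let*

$$\Lambda=\lambda K\sigma_0^{-\nu}\,\frac{\Gamma(\beta)\Gamma(\nu+1)}{\Gamma(\gamma+1)}.$$

(a) *We have $\mathrm{EOC}=O(k^{-\eta})$ for some $\eta>0$, and*
$$(\Lambda k)^{1/\gamma}\,\mathrm{OC}\ \Rightarrow\ \mathsf B\,\mathsf E^{1/\gamma},$$
*where $\mathsf B\sim\mathrm{Beta}(\beta,\nu)$ and $\mathsf E\sim\mathrm{Exp}(1)$ are independent.*

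(b) *If also $a>0$ and $n_0>\gamma+1$, then*
$$\mathrm{EOC}\sim\frac\beta\gamma\,\Gamma\!\left(1+\frac1\gamma\right)(\Lambda k)^{-1/\gamma}.$$

Consequently, Algorithm 1 has vanishing EOC at a linear budget **if and only if $\beta+\nu(a)>2$**. The limit in Theorem 2 does not involve $c$. For fixed $n_0$, budget beyond the threshold therefore brings no first-order improvement.

## 4 EXAMPLES

The comparisons in this section are consequences of the theorems and involve no simulation.

### 4.1 Random Designs on a Smooth Surface

Draw $k$ design points uniformly from $[0,1]^d$. Suppose that the mean response is smooth and has a unique maximizer, which is interior and has a nonsingular Hessian. Suppose also that the standard deviation is a positive Lipschitz function of the design point. By the Morse lemma, Assumption 1 holds with $\beta=d/2$.

Condition (3) becomes $d>2$ for EFG and $d>4-2\nu(1)$ for EUCB. By (1), the latter bound lies strictly between 3 and 4. Table 1 follows.

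Table 1: Order of the opportunity cost. The rates hold in distribution for $c>c^*$.

| Dimension | EFG | EUCB |
|---|---|---|
| $d=1,2$ | does not vanish for any $c$ | does not vanish for any $c$ |
| $d=3$ | $k^{-2/5}$ | does not vanish for any $c$ |
| $d=4$ | $k^{-1/3}$ | $k^{-1/(2+\nu(1))}\approx k^{-0.419}$ |
| $d\ge5$ | $k^{-2/(d+2)}$ | $k^{-2/(d+2\nu(1))}$ |

For $d\ge4$, $n_0\ge(d+3)/2$ and $c$ above both thresholds, the ratio of the EOC of EUCB to that of EFG tends to zero polynomially. This follows from Theorem 2(b) for EUCB, and from Theorem 2(a) and Fatou's lemma for EFG. For $d=3$ and large $c$, the same ratio tends to infinity polynomially.

### 4.2 The Choice of the Coefficient

Increasing $a$ improves the exponent $1/(\beta+\nu(a))$ until the threshold $c^*$ becomes infinite. For $d=3$, the admissible coefficients are those with $\nu(a)>1/2$, that is, $a$ below approximately $0.765$. For any $\beta>1$, the supremum of the admissible exponents is $1/\max(\beta,2)$, and it is not attained. This is also the minimax exponent found by Carpentier and Valko (2015) for bounded outputs, with the loss measured from $\mu^*$.

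For uniformly distributed means and a common variance we have $\beta=1$, so no $a\ge0$ is admissible. The equally spaced configurations of Huang et al. (2025) fall outside Assumption 1, because their best mean is separated from the rest by at least $0.1$.

## 5 CONCLUSION

Under Assumption 1, one exponent determines both the benefit and the cost of a standard-error bonus. On smooth random designs with a sufficiently large linear budget, the EUCB bonus improves the rate of EFG in dimensions four and higher, and destroys it in dimension three. We have not treated the boundary case $c=c^*<\infty$, deterministic grids, or nonnormal outputs. Another open question is whether $a$ can be chosen from the data so as to approach the best exponent.

## A PROOFS

### A.1 Proof of Lemma 1

Extend $W_n$ to a standard Brownian motion, and let $\mathcal B(s,t)=\{W_r>-a\sqrt r\text{ for }s\le r\le t\}$. By scaling, $\Pr\{\mathcal B(s,t)\mid W_s=y\sqrt s\}=p(y,t/s)$ for a function $p$ that is nondecreasing in $y$ and vanishes for $y\le-a$.

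**Step 1: Brownian estimates.** Let $u=y+a>0$. We claim that

$$p(y,t)\le\frac{Cu}{\sqrt{t-1}}\Big(1+\frac u{\sqrt{t-1}}\Big)\qquad(1<t\le2),\tag{4}$$

$$p(y,t)\le Cu\,e^{y^2/5}t^{-\nu/2}\quad(t\ge2),\qquad t^{\nu/2}p(y,t)\to\chi(y)>0\quad(t\to\infty).\tag{5}$$

The boundary $-a\sqrt r$ lies above its tangent at $r=1$. Given $W_1=y$ and $W_t$, the path stays above that tangent with probability

$$1-e^{-2uv^+/(t-1)}\le \frac{2uv^+}{t-1},\qquad v=W_t+\frac{a(t+1)}2.$$

Taking expectations gives (4).

Let $Q_s$ be the semigroup of the Ornstein–Uhlenbeck process $e^{-s/2}W_{e^s}$ killed at $-a$, so that $p(y,t)=Q_{\log t}1(y)$. This semigroup is self-adjoint on $L^2((-a,\infty),\varphi)$ and has discrete spectrum. Its largest eigenvalue $e^{-\nu s/2}$ is simple and has a positive eigenfunction (see Alili et al. 2005). Hence $e^{\nu s/2}Q_s1$ converges in $L^2$ to a positive function, and its norm is at most one.

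The tangent bound with $t=2$ shows that the density $q(y,\cdot)$ of $Q_{\log2}(y,\cdot)$ with respect to $\varphi$ satisfies

$$\|q(y,\cdot)\|^2\le Cu^2\int(1+z^2)e^{-(\sqrt2z-y)^2+z^2/2}dz\le Cu^2(1+y^2)e^{y^2/3}.$$

Since $p(y,t)=\langle q(y,\cdot),Q_{\log(t/2)}1\rangle$, (5) follows. Set $\chi=0$ on $(-\infty,-a]$. Then $\chi$ is nondecreasing.

**Step 2: A local estimate.** Let $G_m$ be the event that, for all integers $n\in[m/2,m]$,

$$|s_n-1|\le\frac{\log m}{\sqrt n}\qquad\text{and}\qquad\sup_{n-1\le t\le n}|W_t-W_n|\le\log m.$$

Normal and chi-squared tail bounds show that $\Pr\{G_m^c\}$ is negligible. This remains true uniformly when $W$ is given a drift in $[-1,1]$.

On $G_m$, any two quantities of the form $nV_n$ or $W_t+a\sqrt t$, at times in $[m/2,m]$ at most one apart, differ by at most $C_0\log m$, for a fixed $C_0$. Define

$$A_m=\{\tau\ge m,\ |W_m+a\sqrt m|\le C_0\log m\}.$$

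For large $m$, we then have $\{\tau=m\}\cap G_m\subset A_m$.

On $A_m\cap G_m$, every $t\in[3m/4,m]$ satisfies

$$W_t\ge-a\sqrt m-C_0\log m\ge W_m-2C_0\log m.$$

By time reversal and reflection, the event that $W_t\ge W_m-2C_0\log m$ throughout this interval has probability at most $C\log m/\sqrt m$. It depends only on the increments over $[3m/4,m]$, whereas $\{\tau>m/2\}$ depends only on those over $[0,m/2]$. Given both sets of increments, $W_m$ is normal with variance $m/4$. It therefore lies in the interval required by $A_m$ with probability at most $C\log m/\sqrt m$. Hence

$$\Pr\{A_m\cap G_m\}\le C(\log m)^2m^{-1}\Pr\{\tau>m/2\}.\tag{6}$$

The second claim of the lemma will thus follow from the first.

**Step 3: Replacing the boundary one step at a time.** For $j\le m$, let $F_j=\{\tau>j\}\cap\mathcal B(j,m)$. For large $j$, the comparison on $G_j$ gives

$$F_j\,\triangle\,F_{j-1}\subset(A_j\cup G_j^c)\cap\mathcal B(j,m),\qquad\{\tau>m\}\setminus F_m\subset A_m\cup G_m^c.$$

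For $j\le m/2$, the Markov property, (5) and (6) bound $\Pr\{F_j\triangle F_{j-1}\}$ by

$$C(j/m)^{\nu/2}\Big[(\log j)^3j^{-3/2}\Pr\{\tau>j/2\}+\Pr\{G_j^c\}^{1/2}\Big].$$

The last term comes from the Cauchy–Schwarz inequality and $\mathbb E[(1+Z_1^2)e^{2Z_1^2/5}]<\infty$. For $m/2<j\le m$, (4) and (6) give instead the bound

$$C(\log m)^4m^{-1}(m-j+1)^{-1/2}\Pr\{\tau>m/4\}+\Pr\{G_j^c\}.$$

Put $u_t=t^{\nu/2}\Pr\{\tau>t\}$. Summing over $j>j_0$, we obtain, for large $j_0$ and $m\ge2j_0$,

$$\big|u_m-m^{\nu/2}\Pr\{F_{j_0}\}\big|\le Cj_0^{-1/4}\sup_{j_0/2\le t\le m}u_t+Cj_0^{-1}.\tag{7}$$

By (5) and dominated convergence, as $m\to\infty$,

$$m^{\nu/2}\Pr\{F_{j_0}\}\to\kappa_{j_0}:=j_0^{\nu/2}\,\mathbb E\big[\chi(W_{j_0}/\sqrt{j_0});\tau>j_0\big].$$

Taking one sufficiently large $j_0$ in (7) shows that $u$ is bounded. Letting $m\to\infty$ and then $j_0\to\infty$ shows that $u_m$ converges to some $\kappa\geq0$.

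**Step 4: Positivity.** For $n\le j$, the variable $V_n-W_j/j$ is a function of the residuals $(Z_l-W_j/j)_{l\le j}$, which are independent of $W_j$. So $\Pr\{\tau>j\mid W_j\}$ is nondecreasing in $W_j$. Chebyshev's association inequality gives $\kappa_j\ge\mathbb E[\chi(Z_1)]\,u_j$.

Suppose that $\kappa=0$, and put $\bar u_j=\sup_{t\ge j}u_t$. Then (7) yields $\bar u_j\le Cj^{-1/4}\bar u_{j/2}+Cj^{-1}$. Three iterations give $\bar u_j=O(j^{-3/4})$. This contradicts

$$u_j\ge\Pr\{W_t\ge0\text{ for }1\le t\le j\}\ge c_1j^{-1/2}.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Subtracting $x$ from every observation subtracts $x$ from $V_n$. Wald's likelihood ratio identity therefore gives

$$\Pr\{\tau(x)=m\}=\mathbb E\big[e^{-xW_m-mx^2/2};\tau=m\big].\tag{8}$$

Let $|x|\le1$ and $y=x\sqrt m$. The contribution of $G_m^c$ to (8) is at most the probability of $G_m^c$ under drift $-x$. Since $\{\tau=m\}\cap G_m\subset A_m$,

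$$\Pr\{\tau(x)=m\}=e^{ay-y^2/2+O(|y|\log m/\sqrt m)}\Pr\{\tau=m,\,G_m\}+O(e_m).\tag{9}$$

Together with Lemma 1, this proves (a) for $|x|\le1$. For $|x|>1$ and $m>n_0$, the event $\tau(x)=m$ forces $\max(|V_{m-1}|,|V_m|)\ge1$, which has exponentially small probability. Summing (9) over the integers in $(m,2m]$ proves (b).

If $f$ is continuously differentiable, $f(0)=0$ and $\int_0^\infty|f'(y)|y^{-\nu}dy<\infty$, then Lemma 1 and dominated convergence give

$$x^{-\nu}\,\mathbb E f(x\sqrt\tau)=x^{-\nu}\int_0^\infty f'(y)\Pr\{x\sqrt\tau>y\}\,dy\to\kappa\int_0^\infty f'(y)y^{-\nu}dy.\tag{10}$$

For any $\delta>0$, (9) places $x^2h(x)$ between the two values $\mathbb Ef_\pm(x\sqrt\tau)+O(x^2)$, where $f_\pm(y)=y^2e^{(a\pm\delta)y-y^2/2}$. Apply (10) and let $\delta\downarrow0$. This gives the second part of (2), with $K'=\kappa\nu\int_0^\infty y^{1-\nu}e^{ay-y^2/2}dy$.

Since $\tau<\infty$ almost surely, (8) also gives $\psi(x)=\mathbb E[1-e^{xW_\tau-x^2\tau/2}]$. Here $W_\tau<0$. The variable $R=W_\tau+a\sqrt\tau$ is integrable, because $|R|\le C_0\log m$ on $\{\tau=m\}\cap G_m$ for large $m$. Consequently,

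$$\psi(x)=\mathbb E\big[1-e^{-ax\sqrt\tau-x^2\tau/2}\big]+O(x).$$

For $a>0$ we have $\nu<1$, and (10) gives the stated $K$. For $a=0$, (10) still applies to the first term. The remainder is then $\mathbb E[e^{-x^2\tau/2}(1-e^{xR})]\sim x\,\mathbb E|R|$, so again $K\in(0,\infty)$.

For (c), write $\min_{n_0\le j\le n}V_j=W_n/n+\xi$, where $\xi$ is independent of $W_n$ as in Step 4 above. This minimum has density $f_n(x)=\sqrt n\,\mathbb E\varphi(\sqrt n(x-\xi))$, and $\Pr\{\tau(x)>n\}=\mathbb E\Phi(-\sqrt n(x-\xi))$. For every real $z$, the Mills ratio bound gives $\varphi(z)\le(1+\log n)\Phi(-z)+\varphi(\log n)$. Therefore

$$f_n(x)\le\sqrt n(1+\log n)\Pr\{\tau(x)>n\}+\sqrt n\,\varphi(\log n).$$

Since $h(x)=n_0+\sum_{n\ge n_0}\Pr\{\tau(x)>n\}$, part (a) gives, for $x>0$,

$$-h'(x)=\sum_nf_n(x)\le C+C\sum_mm^{(1-\nu)/2}(\log m)^3e^{-mx^2/4}.$$

This implies (c). $\blacksquare$

### A.3 Proof of Lemma 3

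Run Stage 2 indefinitely, and put $\theta=M_i(n)$. Ties have probability zero. Until $i$ receives observation $n+1$, its index is at least $\theta$, so no $j\ne i$ passes the count $\tau_j(\theta)$. If all these counts are finite, that observation is eventually taken.

If it is taken, then at that step or earlier $i$ was sampled while its index equaled $\theta$. All other indices were then below $\theta$, so each $j\ne i$ had reached the count $\tau_j(\theta)$. The observation is thus number $n+1+\sum_{j\ne i}\tau_j(\theta)$ of the run. $\blacksquare$

From now on we take $\mu^*=0$ and write $T(\theta)=\sum_{j=2}^k\tau_j(\theta)$. Given $(\Delta_i,\sigma_i)$, the variable $\tau_i(\theta)$ is distributed as $\tau((\theta+\Delta_i)/\sigma_i)$. Assumption 1 gives $\mathbb E\min_i\Delta_i=O(k^{-1/\beta})$. It therefore suffices to prove both theorems with $\Delta_{\hat i}$ in place of OC.

### A.4 Proof of Theorem 1

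The function $H(\theta)=\mathbb E\tau_1(\theta)$ is locally Lipschitz on $(0,\infty)$ and decreases from $c^*$ to $n_0$. Choose $\theta',\theta_c>0$ with $H(\theta')>c=H(\theta_c)$. For $\theta$ in a compact subset of $(0,\infty)$, the variables $\tau_1(\theta)$ have uniformly exponential tails, because $\Pr\{\tau(x)>m\}\le\Pr\{V_m\ge x\}$.

**Part (a).** For $\theta$ near $\theta_c$, the masses of $\tau_1(\theta)$ at $n_0$ and at $n_0+1$ are bounded below. For the latter, note that $V_{n_0+1}<V_{n_0}$ with positive probability. This event depends only on the residuals, and the independent normal sample mean can shift the two values to opposite sides of any level.

The characteristic functions of these variables are therefore bounded in modulus by $e^{-c_1t^2}$ on $[-\pi,\pi]$. With the uniform tail bound, the Fourier proof of the lattice local limit theorem (Petrov 1975, Chapter VII) applies uniformly in $\theta$. If $|\theta-\theta_c|\le k^{-1/2}$, then $\mathbb ET(\theta)=N+O(\sqrt k)$, and so

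$$\Pr\{T(\theta)=N-n_0-1\}\ge c_1k^{-1/2}.$$

Choose $\delta'>\delta$ with $\Pr\{\Delta\ge\delta'\}>0$. Let $E_i$ be the event that

$$\Delta_i\ge\delta',\qquad|U_i(n_0)-\theta_c|\le k^{-1/2},\qquad\bar X_i(n_0+1)>U_i(n_0),\qquad\sum_{j\ne i}\tau_j(U_i(n_0))=N-n_0-1.$$

The first three conditions hold together with probability at least $c_1k^{-1/2}$. To see this, restrict to $S_i(n_0)\le1$, use the normal density of $\bar X_i(n_0)$, and require the next observation to exceed a suitable constant. By independence of the other alternatives, $\Pr\{E_i\}\ge c_1/k$.

By Lemma 3, on $E_i$ alternative $i$ receives the last observation, and all other final indices are below $U_i(n_0)$. A sample mean never exceeds its index, so $i$ is selected. The events $E_i$ are disjoint. Hence $\Pr\{\Delta_{\hat i}\ge\delta'\}\ge c_1$.

**Part (b).** With probability tending to one, $\sum_i\tau_i(\theta')>N$. No alternative passes the count $\tau_i(\theta')$ before all others have reached theirs, so in that case $n_i\le\tau_i(\theta')$ for every $i$. Exponential and chi-squared tail bounds now show that the observable event

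$$\Big\{n_i+\sum_{j\le n_i}X_{i,j}^2\le C\log k\ \text{ for all }i\Big\}$$

has probability tending to one, for a suitable $C$.

The sampling rule uses only observed data. The posterior of $(\Delta_i,\sigma_i)$ is thus proportional to its prior times the likelihood of its own $n_i$ observations. On the displayed event, the log-likelihood is Lipschitz in $(\Delta_i,\sigma_i)$ with constant $O(\log k)$.

Let $r=(\log k)^{-2}$. By Assumption 1, the part of the parameter support with $\Delta\le2r$ has diameter $O(1/\log k)$, so the likelihood varies there by a bounded factor. The prior masses of $\{\Delta\le r\}$ and $\{r<\Delta\le2r\}$ are comparable. Every alternative therefore has posterior probability at least $c_1$ of $\Delta_i>r$. Hence $\mathbb E\Delta_{\hat i}\ge c_1r$ for any selection rule. $\blacksquare$

### A.5 Proof of Theorem 2

Here $\gamma>2$, so $\beta>1$. Fix $c'\in(c^*,c)$ and put

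$$\epsilon=k^{-1/\gamma},\qquad\ell=\log k,\qquad w=\epsilon\ell,\qquad b=k/\ell^2,\qquad\zeta=(k\epsilon^2)^{-1},$$

$$\rho=\zeta^{(1+\nu)/2}=\epsilon^{\beta-1}k^{(1-\nu)/2}.$$

Both $\zeta$ and $\rho$ are negative powers of $k$. We write $\lesssim$ for an inequality up to a constant times a power of $\ell$. Negligibility now refers to $k$.

**Step 1: The largest minimum.** Write $L_i=\inf_{n\ge n_0}U_i(n)=-\Delta_i-\sigma_iY_i$. The variable $Y_i$ is independent of $(\Delta_i,\sigma_i)$ and has distribution function $\psi$. Since $\tau<\infty$ and $V_n\to0$ almost surely, $Y_i>0$ and the infimum is attained. Let $I=\arg\max_iL_i$.

By (2), for $s,t>0$,

$$k\Pr\{\Delta_1\le s\epsilon,\ \sigma_1Y_1\le t\epsilon\}\to(\lambda/\beta)K\sigma_0^{-\nu}s^\beta t^\nu.$$

The points $(\Delta_i,\sigma_iY_i)/\epsilon$ thus converge to a Poisson process with intensity $\lambda K\sigma_0^{-\nu}\nu s^{\beta-1}t^{\nu-1}$. In the coordinates $s+t$ and $s/(s+t)$, this intensity factorizes. The set $\{s+t\le z\}$ has mass $\Lambda z^\gamma$, and the ratio has the $\mathrm{Beta}(\beta,\nu)$ law. Therefore

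$$(\Lambda k)^{1/\gamma}\Delta_I\Rightarrow\mathsf B\,\mathsf E^{1/\gamma}.\tag{11}$$

We also have $\Pr\{L_1\ge-x\}\ge c_1x^\gamma$ for $0<x\le\bar\Delta$. Hence $\Pr\{L_I<-z\epsilon\}\le e^{-c_1z^\gamma}$ whenever $z\epsilon\le\bar\Delta$. Since $\Delta_I\le\min(-L_I,\bar\Delta)$, the variables in (11) are uniformly integrable. Moreover, $\Pr\{L_I<-w\}$ is negligible.

**Step 2: The cost of the other alternatives.** We show that, uniformly in $\theta\ge-w$ and $m\ge c'k$,

$$\Pr\{c'k\le T(\theta)<\infty\}\lesssim\rho,\qquad\Pr\{T(\theta)=m\}\lesssim\rho/k,\tag{12}$$

and that

$$\Pr\Big\{\sum_{j=1}^k\tau_j(w)\ge c'k\Big\}\ \text{is negligible.}\tag{13}$$

Since $bw^2=1/\zeta$, Lemma 2(a) shows that

$$\Pr\{\tau_1(\theta)>b,\ \Delta_1+\theta\ge w\}\ \text{is negligible.}\tag{14}$$

If $\Delta_1+\theta<w$, then $\Delta_1\le2w$. On $[0,2w]$ we have $g\le Cw^{\beta-1}$, so integrating Lemma 2(a) over $\Delta_1$ gives

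$$\Pr\{\tau_1(\theta)=n,\ \Delta_1\le2w\}\le Cw^{\beta-1}(\log n)^2n^{-(3+\nu)/2}.$$

It follows that

$$\sup_{n>b}\Pr\{\tau_1(\theta)=n\}\lesssim\frac\rho{k^2},\qquad\Pr\{b<\tau_1(\theta)<\infty\}\lesssim\frac\rho k,\tag{15}$$

and that $\mathbb E[\tau_1(\theta);\tau_1(\theta)\le b,\Delta_1\le2w]\lesssim\rho$. In addition,

$$\mathbb E[\tau_1(\theta);\Delta_1>2w]\le\mathbb E\big[h((\Delta-w)/\sigma);\Delta>2w\big]\to c^*,$$

by dominated convergence with the integrable bound $h(\Delta/(2\bar\sigma))$.

Thus the variables $\tau_j(\theta)1\{\tau_j(\theta)\le b\}$ lie in $[0,b]$ and have mean at most $c^*+o(1)$. By Chernoff's inequality, their sum reaches $c'k$ with probability at most $e^{-c_1k/b}$, which is negligible. Outside this event, a total of at least $c'k$ requires some $\tau_j(\theta)>b$.

A union bound with (15) gives the first part of (12). Conditioning in each term on the other summands gives the second. Applying (14) with $\theta=w$ gives (13).

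**Step 3: Alternative $I$ is selected.** On $\{I=1\}$ we have $T(L_1)<\infty$. The variable $L_1$ is independent of $T(\cdot)$, and $k\Pr\{L_1\ge-w\}\lesssim1$. By (12),

$$\Pr\Big\{L_I\ge-w,\ \sum_{j\ne I}\tau_j(L_I)\ge c'k\Big\}\lesssim\rho.$$

Also,

$$\Pr\{L_I\ge-w,\ Y_I\le\ell/\sqrt k\}\le k\Pr\{\Delta\le w\}\,\psi(\ell/\sqrt k)\lesssim\zeta^{\nu/2}.$$

Let $n'=(c-c')k-1$. By the Gaussian maximal inequality, outside a negligible event we have $\bar X_i(n)\ge\mu_i-\sigma_i\ell/\sqrt k$ for all $i$ and all $n\ge n'$.

Exclude these three exceptional events and $\{L_I<-w\}$. Then $U_I(n)\ge\bar X_I(n)>L_I$ for all $n\ge n'$, so $L_I$ is attained before count $n'$. No $j\ne I$ receives more than $\tau_j(L_I)$ observations, so $n_I>n'$. Alternative $I$ was therefore sampled while its index equaled $L_I$, and all other indices have stayed below $L_I$ since then. At termination,

$$\bar X_j(n_j)\le U_j(n_j)<L_I<\bar X_I(n_I)\qquad(j\ne I).$$

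We conclude that

$$\Pr\{\hat i\ne I\}\lesssim\zeta^{\nu/2}.\tag{16}$$

Together with Step 1 and $\Delta\le\bar\Delta$, this proves part (a).

**Step 4: Reduction for part (b).** The probability in (16) can exceed $\epsilon$ in order, so convergence of the mean needs a further argument. Put $r=\epsilon k^\eta$. Choose $\eta\in(0,1/\gamma)$ so small that $k^{2\eta}\zeta^{\nu/2}$ is a negative power of $k$ and $kr^{n_0}=o(\epsilon)$. The second requirement can be met because $n_0>\gamma+1$. By (11), (16) and uniform integrability, it remains to prove that

$$\mathbb E[\Delta_{\hat i};\Delta_{\hat i}>rk^\eta]=o(\epsilon).\tag{17}$$

Let $J$ be the alternative observed last, and let $\Theta=M_J(n_J-1)$. Lemma 3 gives $\Theta\ge L_I$. It also shows that $\Theta>w$ implies $N\le\sum_j\tau_j(w)$. By Step 1 and (13), we have $|\Theta|\le w$ outside a negligible event.

**Step 5: The case $\hat i=J$.** Let $q_n(\theta)=\Pr\{T(\theta)=N-n-1\}$. By Lemma 3 and symmetry,

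$$\mathbb E[\Delta_J;\Delta_J>2w,|\Theta|\le w]=k\sum_{n_0\le n<N}\mathbb E\big[\Delta_1q_n(M_1(n));\Delta_1>2w,|M_1(n)|\le w\big].$$

The terms with $n>b$ are negligible by (14). For $n\le b$, (12) gives $q_n\lesssim\rho/k$ on $[-w,w]$. The number of $n$ with $|M_1(n)|\le w$ is almost surely $\tau_1(-w)-\tau_1(w)$. By Lemma 2(c), the left side is therefore

$$\lesssim\rho\,\mathbb E\Big[\Delta\Big\{h\Big(\frac{\Delta-w}\sigma\Big)-h\Big(\frac{\Delta+w}\sigma\Big)\Big\};\Delta>2w\Big]\lesssim\rho\,w\,\mathbb E[1+\Delta^{\nu-2}].$$

The last expectation is finite because $\gamma>2$. The bound is thus $o(\epsilon)$.

**Step 6: The case $\hat i\ne J$.** Outside a negligible event,

$$|\bar X_i(n)-\mu_i|\le\bar\sigma\ell/\sqrt n\qquad\text{for all }i\le k,\ n\le N.\tag{18}$$

Let $m_*=\lceil\epsilon^{-2}k^{-\eta}\rceil$, so that $w\le m_*^{-1/2}$ for large $k$. By Lemma 2(b), each $j$ independently satisfies

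$$\Delta_j\le m_*^{-1/2}\qquad\text{and}\qquad\tau_j(w)>m_*$$

with probability at least $c_1m_*^{-\gamma/2}\ge c_1k^{-1+\eta\gamma/2}$. Outside a negligible event there are two such alternatives, and hence one with $j\ne J$. It has $n_j=\tau_j(\Theta)>m_*$, so (18) gives $\bar X_j(n_j)\ge-r$. If $\hat i\ne J$, then with $n=n_{\hat i}$,

$$-r\le\bar X_{\hat i}(n)\le U_{\hat i}(n)<\Theta\le r.$$

If also $\Delta_{\hat i}>rk^\eta$, then (18) forces $r\sqrt n\le k^{-\eta/2}$ for large $k$.

For fixed $i$ and $n$, the sample mean and sample variance are independent given the parameters. The chi-squared Chernoff bound gives $\Pr\{s_n\le s\}\le(\sqrt e\,s)^{n-1}$. As $a>0$,

$$\Pr\big\{|\bar X_i(n)|\le r,\ aS_i(n)/\sqrt n\le2r\big\}\le(Cr\sqrt n)^n.$$

Sum this over $i\le k$ and over the $n\ge n_0$ with $r\sqrt n\le k^{-\eta/2}$. The terms with $n\le2n_0/\eta$ contribute $O(kr^{n_0})$. The others are dominated by a geometric series with ratio $Ck^{-\eta/2}$, and contribute $O(k^{1-n_0})$. Both contributions are $o(\epsilon)$. Since $\Delta\le\bar\Delta$, this and Step 5 prove (17).

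Finally, $\mathbb E[\mathsf B\,\mathsf E^{1/\gamma}]=(\beta/\gamma)\Gamma(1+1/\gamma)$, which gives part (b). $\blacksquare$
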